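# The Curse of Dimensionality for Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether depth lets a Gaussian process prior escape the curse of dimensionality is a basic question in Bayesian deep learning. Known optimality results for additive functions use priors in which each hidden unit selects its own input variables. We settle the question for the standard architecture, in which the units of a layer share one metric on their inputs. We allow general radial kernels, anisotropic length scales, linear skip connections, and light-tailed hyperpriors. For $\beta$-Hölder additive functions of $d$ variables, we prove that the best posterior contraction exponent attainable with $L$ layers of bounded width is exactly $\beta/(2\beta+\lceil d/L\rceil)$. The minimax exponent is therefore attainable if and only if $L\ge d$. Neither width nor tuning removes the obstruction. Even at width $\exp(n^{o(1)})$, where $n$ is the sample size, evidence maximization and variational inference have exponent at most $\beta L/d$. These results follow from a non-asymptotic bound on prior mass, which we prove by simulating a conditioned deep Gaussian process with $L$ table lookups.

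## 1 Introduction

### 1.1 Background

Deep Gaussian processes (GPs) [DL13] are priors built by composing Gaussian random fields. A main theoretical argument for them is that they should exploit low-dimensional structure that a single GP misses. The first test of this claim is the additive model
$$f_0(x)=g_1(x_1)+\dots+g_d(x_d).$$
When the $g_j$ are $\beta$-smooth, $f_0$ can be learned from $n$ noisy samples at rate $n^{-\beta/(2\beta+1)}$ in any dimension [Sto85]. A general $\beta$-smooth function allows only $n^{-\beta/(2\beta+d)}$. Since an additive function is a composition of two simple maps, one might expect two layers to suffice.

They do suffice for priors designed for the purpose [FS23, CR24], in which every hidden unit has its own active variables or its own length scale for each variable. The usual construction is more economical. Each layer has one kernel, with one set of length scales, and its units are independent draws from that kernel [DL13, SD17]. Castillo and Randrianarisoa [CR24] ask how close a provably optimal deep GP can come to those used in practice. Their work leaves open whether the usual construction avoids the curse of dimensionality at a given depth. We show that it does not, and we compute the exact loss.

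### 1.2 Relation to Prior Work

Upper bounds for deep GPs appear in [FS23, CR24, BL21, OT23, AD23]. On the negative side, Giordano, Ray, and Schmidt-Hieber [GRS22] prove that every centered GP prior is polynomially suboptimal on generalized additive models. Related lower bounds are in [Cas08, AW21, AD23]. These arguments use Gaussianity of the prior, through its concentration function or the linearity of the posterior mean, and do not apply to compositions. Other known pathologies of deep GPs concern infinite depth [DRAG14, DGST18, KM26] or infinite width [PC21]. Our bounds hold at every finite depth and are uniform in the hyperparameters.

Our proofs borrow from theoretical computer science. We view a layer as one memory access in the cell-probe model [Yao81], and we use cell sampling [PTW10, Lar12] and the locality-sensitive hash of [DIIM04]. Bounding a rare event by testing it on many random instances is an idea from [IK10], and similar arguments handle random oracles with advice [Unr07, CGLQ20]. The passage from prior mass to posterior lower bounds adapts [Cas08]. Our matching upper bound is a routine consequence of [VZ09] and uses an additive GP prior of the kind studied in [YT15]. The new content of this article is the lower bounds.

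### 1.3 Overview of Results

Our first result, Theorem 3.1, exhibits one additive function to which every deep GP assigns very little mass. The bound depends on dimension and depth through an *effective dimension* $d_{\rm eff}$, equal to $\lceil d/L\rceil$ at bounded width. Theorem 3.4 turns this into an exact contraction exponent.

> **Takeaway:** On additive functions, $L$ layers divide the dimension by $L$ and no more. Composing $L$ Gaussian fields gives the same best exponent as adding them.

In practice, hyperparameters are fitted to the data and the posterior is approximated. Theorem 3.2 covers both, and it allows the width to exceed any polynomial in the sample size.

> **Takeaway:** Width, evidence maximization, and variational inference do not replace depth. At fixed depth, the contraction exponent still tends to zero as $d$ grows.

Finally, predictions average over the posterior and could be better than individual draws. Theorem 3.3 limits this gain.

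> **Takeaway:** In cumulative log loss, averaging over the posterior can at most halve the effective dimension.

We set up the model in §2, state our results in §3, discuss their limitations in §4, and give proofs in §5.

## 2 Preliminaries

### 2.1 Setup

Let $\mu$ be Lebesgue measure on $[0,1]^d$ and let $\|\cdot\|_2$ be the $L^2(\mu)$ norm. The data $\mathcal D_n$ are $n$ independent pairs
$$X_i\sim\mu,\qquad Y_i\mid X_i\sim\mathcal N(f_0(X_i),1),$$
with joint law $P_{f_0}^n$. For $\beta>0$, the additive Hölder class is
$$\mathcal A_\beta=\Big\{\textstyle\sum_{j=1}^d g_j(x_j):\ \|g_j\|_{C^\beta[0,1]}\le1\Big\}.$$

We consider radial kernels
$$K_\nu(u,u')=\int_0^\infty e^{-s^2|u-u'|^2/2}\,\nu(ds),$$
where $\nu$ is a probability measure. These are exactly the continuous radial correlation functions valid in every dimension [Sch38]. We fix $\alpha\in(0,1]$ and assume $\int s^\alpha d\nu<\infty$. This holds for the squared exponential and rational quadratic kernels, and for Matérn kernels of smoothness above $\alpha/2$.

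A *deep GP with $L$ layers* is the random function $f$ defined by
$$z_0=(1,x),\qquad z_\ell=G_\ell(A_\ell z_{<\ell})\in\mathbb R^{w_\ell}\quad(1\le\ell\le L),\qquad f(x)=v^Tz_{\le L}.\tag{2.1}$$
Here $z_{<\ell}=(z_0,\dots,z_{\ell-1})$, and the coordinates of all the $G_\ell$ are independent, continuous, centered Gaussian fields with kernels $K_{\nu_{\ell j}}$. We collect the widths, the matrices $A_\ell$, the vector $v$, and the measures $\nu_{\ell j}$ into a hyperparameter $\theta$. We write $\Pi_\theta$ for the law of $f$ and define the *size*
$$|\theta|=\max_{\ell,j}\Big\{w_\ell,\ \|A_\ell\|_{\rm op},\ |v|,\ \int s^\alpha d\nu_{\ell j}\Big\}.$$

Suitable choices of $A_\ell$ and $v$ give plain composition with arbitrary amplitudes and automatic relevance determination [DL13], input connections [DRAG14], and linear mean functions [SD17]. Units in one layer may have different radial profiles. All they must share is the metric defined by $A_\ell$. A layer with several metrics can be split into consecutive layers of (2.1), so our results also cover that case, with $L$ equal to the total number of metrics.

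### 2.2 Effective Dimension

Every lower bound below holds in each of two regimes:
$$d_{\rm eff}=\begin{cases}\lceil d/L\rceil,&\text{bounded width: all }w_\ell\le w\text{ for a fixed }w,\\ d/L,&\text{arbitrary width.}\end{cases}$$
Constants $C$ may change from line to line. They depend on $d,\beta,\alpha,L$, on the fixed function $f_\star$ of Theorem 3.1, and in the first regime on $w$.

The following heuristic explains $d_{\rm eff}$. Accuracy $\varepsilon$ requires resolving each coordinate into $a=\varepsilon^{-1/\beta}$ intervals. A Gaussian field behaves like a table of independent entries, and prescribing $k$ entries has prior probability about $e^{-k}$. Evaluating (2.1) reads one entry from each of $L$ tables. If each table handles $\lceil d/L\rceil$ coordinates, it needs $a^{\lceil d/L\rceil}$ entries. The additive function has only $da$ degrees of freedom, but the prior must pay separately for every copy of them. Our task is to prove that no use of composition avoids this duplication.

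## 3 Main Results

### 3.1 Non-Asymptotic Results

For a target $f_\star$, define
$$E_\varepsilon=\{f:\ \mu(|f-f_\star|>\varepsilon)\le1/16\}.$$
This set contains the $L^2$ ball of radius $\varepsilon/4$ around $f_\star$.

**Theorem 3.1 (Prior Mass).** *For every $d\ge1$ and $\beta>0$ there is $f_\star\in\mathcal A_\beta$ with the following property. For every $L$ and $\alpha$, in either regime, there is $C$ such that for all $B\ge2$ and $\varepsilon\in(0,1/2]$,*
$$\sup_{|\theta|\le B}\Pi_\theta(E_\varepsilon)\le C\exp\left(-\frac{\varepsilon^{-d_{\rm eff}/\beta}}{\log^C(B/\varepsilon)}\right).$$

The proof occupies §§5.2–5.4. The supremum includes hyperparameters chosen with full knowledge of $f_\star$, and the bound passes to mixtures. From now on $f_\star$ denotes this function.

Our next result treats fitted models. For a distribution $Q$ over functions and a noise level $\sigma$, write $p_{f,\sigma}$ for the Gaussian likelihood and set
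$$\mathrm{ELBO}(\theta,\sigma,Q)=\int\log p_{f,\sigma}(Y\mid X)\,dQ(f)-\mathrm{KL}(Q\|\Pi_\theta).$$

**Theorem 3.2 (Evidence Maximization and Variational Inference).** *Let $B,H\ge2$. If $|\theta|\le B$ and $\mathrm{KL}(Q\|\Pi_\theta)\le H$, then*
$$Q\left(\|f-f_\star\|_2\le \frac{H^{-\beta/d_{\rm eff}}}{\log^{C}(BH)}\right)\le\frac1{\log(BH)}.$$
*In particular, let $f_0=f_\star$ and $\log B_n=n^{o(1)}$. Suppose a procedure returns $(\hat\theta,\hat\sigma,\hat Q)$ with $|\hat\theta|\le B_n$, $\hat\sigma\ge1/B_n$, and ELBO at least $\log p_{0,1}(Y\mid X)$. Then for every $\chi>\beta/d_{\rm eff}$,*
$$\hat Q\big(\|f-f_\star\|_2\le n^{-\chi}\big)\to0\quad\text{in probability.}$$

The condition on the ELBO asks only that the fit be as good as the zero function. It holds for the exact posterior at an evidence maximizer, since $v=0$ is allowed. Variational distributions over hidden layers are also covered, because passing to the law of $f$ can only decrease the divergence.

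To measure prediction, let $M_n=\int P_f^n\,d\Pi(f)$ and define
$$\mathrm{Reg}_n(\Pi)=\mathrm{KL}(P_{f_\star}^n\|M_n).$$
This is the expected shortfall of the log evidence relative to the true log-likelihood. By the chain rule, it is also the cumulative excess log loss of the posterior predictive distribution.

**Theorem 3.3 (Evidence and Prediction).** *Let $B\ge2$ and let $\Pi$ be any mixture of priors $\Pi_\theta$ with $|\theta|\le B$. For all $n\ge2$,*
$$\mathrm{Reg}_n(\Pi)\ge\frac{n^{d_{\rm eff}/(4\beta+d_{\rm eff})}}{\log^C(Bn)}-C.$$

Up to logarithms, the loss per observation is thus at least $n^{-2\beta/(2\beta+d_{\rm eff}/2)}$. This is the squared nonparametric rate in dimension $d_{\rm eff}/2$.

### 3.2 Asymptotic Results

We now fix one prior and let $n\to\infty$. A *hierarchical deep GP* is a mixture $\Pi=\int\Pi_\theta\,\pi(d\theta)$ of $L$-layer priors, where $\pi$ does not depend on $n$ and
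$$\pi(|\theta|>B)\le e^{-B^{c}}\quad\text{for some }c>0\text{ and all large }B.\tag{3.1}$$
This includes fixed hyperparameters, as well as Gaussian or Gamma priors on amplitudes and inverse length scales. We allow the output to be clipped to $[-d-1,d+1]$. Since $|f_\star|\le d$, clipping does not affect membership in $E_\varepsilon$ for $\varepsilon\le1/2$.

**Theorem 3.4 (Exact Contraction Exponent).** *Fix $d,L\ge1$ and $\beta>0$.*

*(a) For every hierarchical deep GP with $L$ layers, clipped or not, and every $\chi>\beta/(2\beta+d_{\rm eff})$,*
$$\liminf_{n\to\infty}\ \mathbb E_{f_\star}\Pi\big(\|f-f_\star\|_2\le n^{-\chi}\mid\mathcal D_n\big)=0.$$

*(b) There is a clipped hierarchical deep GP with $L$ layers of width one such that, for every $f_0\in\mathcal A_\beta$,*
$$\mathbb E_{f_0}\Pi\big(\|f-f_0\|_2\le n^{-\beta/(2\beta+\lceil d/L\rceil)}\log^Cn\mid\mathcal D_n\big)\to1.$$

At bounded width the two exponents agree for all $d$ and $L$. In both regimes $d_{\rm eff}>1$ precisely when $L<d$, which gives the following.

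**Corollary 3.5 (Depth Needed for Optimal Learning).** *Some hierarchical deep GP with $L$ layers contracts throughout $\mathcal A_\beta$ at the minimax rate, up to logarithmic factors, if and only if $L\ge d$.*

## 4 Discussion

Sharing length scales within a layer looks like a harmless way to save parameters. Our results show that it changes the statistical rate, so the unit-by-unit variable selection of [FS23, CR24] cannot simply be dropped.

Three limitations remain. First, we bound the error of posterior draws and the predictive log loss, but not the squared error of the posterior mean. Second, hyperpriors with polynomial tails do not satisfy (3.1), although Theorems 3.1 and 3.3 apply once they are truncated. Third, we do not know whether the exponents in Theorems 3.2 and 3.3 are sharp, or whether unbounded width can improve $\lceil d/L\rceil$ to $d/L$.

## 5 Proofs

### 5.1 Background

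We use two results on the complexity of function classes. The pseudo-dimension of a class is the VC dimension of its subgraphs.

**(H)** [Hau95] A class of $[0,1]$-valued functions of pseudo-dimension $V$ contains an $L^1(\mu)$ net of radius $t\in(0,1]$ and cardinality at most $e(V+1)(2e/t)^V$.

**(GJ)** [GJ95] Consider a class of sets indexed by $P$ real parameters. Suppose membership is a fixed Boolean formula in $S$ polynomial inequalities of degree at most $\Delta$ in the parameters and the point. Then its VC dimension is at most $2P\log_2(8e\Delta S)$.

We also use the following consequence of data processing:
$$Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\log2.\tag{5.1}$$

**Lemma 5.1 (Gaussian Estimates).**

*(a) If $X$ is centered Gaussian in a separable Hilbert space, then $\mathbb P(\|X\|^2>4t\,\mathbb E\|X\|^2)\le\sqrt2e^{-t}$.*

*(b) If $(V,Y)$ is centered Gaussian, $V$ is scalar, and $\mathrm{Cov}(Y)\succeq\eta^2I$, then $\mathbb E[V^2\mid Y]\le(1+|Y|^2/\eta^2)\,\mathbb EV^2$.*

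*(c) If $\xi$ is a standard Gaussian vector independent of $(U,U')$, then the laws of $U+\eta\xi$ and $U'+\eta\xi$ are within $\mathbb E|U-U'|/\eta$ in total variation.*

*Proof.* Diagonalizing the covariance gives $\mathbb E\exp(\|X\|^2/(4\mathbb E\|X\|^2))\le\sqrt2$, which implies (a). For (b), let $\Sigma=\mathrm{Cov}(Y)$ and $b=\mathrm{Cov}(Y,V)$. The conditional variance is at most $\mathbb EV^2$, and the squared conditional mean is
$$(b^T\Sigma^{-1}Y)^2\le(b^T\Sigma^{-1}b)(Y^T\Sigma^{-1}Y)\le\mathbb EV^2\,|Y|^2/\eta^2.$$
For (c), condition on $(U,U')$ and apply Pinsker's inequality. $\square$

### 5.2 Setup

**The target.** Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on an interval of length $1-1/(8d)$. Let $\gamma_{jmi}$ be independent and uniform on $[-1,1]$. Set
$$f_\star(x)=\sum_{j=1}^d\sum_{m\ge1}\sum_{i=0}^{2^m-1}\lambda_m\gamma_{jmi}\,\psi(2^mx_j-i),\qquad\lambda_m=c_0m^{-2}2^{-m\beta}.$$
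The bumps with given $j,m$ have disjoint supports, so their sum has $C^\beta$ norm $O(c_0m^{-2})$. A small $c_0\le1$ therefore ensures $f_\star\in\mathcal A_\beta$. We will show that almost every draw satisfies Theorem 3.1.

At level $m$, the *$j$-slabs* are the sets $R_{ji}=\{x:i\le2^mx_j<i+1\}$. Let $\Omega_m$ be the set of $x$ at which, for every $j$, some level-$m$ bump in $x_j$ equals $1$. Then $\mu(\Omega_m)\ge7/8$.

**Programs.** A *band* is a set $\{y:t\le\langle g,y\rangle<t+1\}$. A *$(k,D)$-table* consists of at most $k$ disjoint *cells*. Each cell is an intersection of at most $D$ bands and carries a polynomial map of degree at most $D$. The table applies the polynomial of the cell containing its argument, and is undefined outside the cells.

A *$(k,D)$-program* consists of $L$ such tables $T_\ell$ and a vector $v$. It computes the partial function
$$y_0=(1,x),\qquad y_\ell=T_\ell(y_{<\ell})\in\mathbb R^{w_\ell},\qquad F(x)=v^Ty_{\le L}.$$
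We write $U_\ell(x)$ for the cell used in table $\ell$. For $I\subseteq[L]$, we put $U_I=(U_\ell)_{\ell\in I}$.

We identify a partial function $F$ with a bounded function by clipping it to $[-d,d]$ on its domain $\mathrm{dom}\,F$ and setting it to $-d-2$ elsewhere. Clipping can only bring it closer to $f_\star$. With $\delta=D^{-L-2}$, define
$$\mathrm{Hit}_m(F)=\{x\in\Omega_m:|F(x)-f_\star(x)|\le\delta\lambda_m\}\subseteq\mathrm{dom}\,F.$$

**Proposition 5.2 (Small Programs Miss the Target).** *Almost every $f_\star$ has the following property. For each $L$, in either regime, there is $C_0$ such that for all large integers $D$, if*
$$m\le D,\qquad2^m\ge D^{C_0},\qquad k\le2^{md_{\rm eff}}/D^{C_0},$$
*then every $(k,D)$-program $F$ satisfies $\mu(\mathrm{Hit}_m(F))\le1/D$.*

### 5.3 Proof of Proposition 5.2

We first show that no function from a simple class predicts many coefficients of $f_\star$.

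**Lemma 5.3.** *Fix $L$ and $c\ge1$. For integers $D\ge2$ and $1\le r\le2^{D^2}$, let $\mathcal F_{D,r}$ be a deterministic class of partial functions with pseudo-dimension at most $rD^c$. Almost surely, for all large $D$,*
$$\sum_i\min\{\vartheta,\ \mu(\mathrm{Hit}_m(F)\cap R_{ji})\}\le4\delta\,\mu(\mathrm{dom}\,F)+\vartheta rD^{c+3}\tag{5.2}$$
*simultaneously for all $m\le D$, $j\le d$, $r\le2^{D^2}$, $F\in\mathcal F_{D,r}$, and $\vartheta\in[2^{-D^2},1]$.*

*Proof.* Fix $D,m,j,r$, and take $\vartheta$ to be a power of two. By (H), $\mathcal F_{D,r}$ contains an $L^1$ net of radius $\delta\lambda_m\vartheta$ and log-cardinality at most $CrD^{c+2}$. For $F'$ in this net, put
$$Z_i=\mu\{x\in\Omega_m\cap R_{ji}:|F'(x)-f_\star(x)|\le2\delta\lambda_m\}.$$
Condition on all coefficients except $(\gamma_{jmi})_i$. On $\Omega_m\cap R_{ji}$, the function $f_\star$ equals $\lambda_m\gamma_{jmi}$ plus a known function. Hence the $Z_i$ are independent and $\sum_i\mathbb EZ_i\le2\delta\mu(\mathrm{dom}\,F')$. Since $e^t\le1+2t$ on $[0,1]$,
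$$\mathbb E\exp\Big(\vartheta^{-1}\sum_i\min\{\vartheta,Z_i\}\Big)\le\exp\big(4\delta\mu(\mathrm{dom}\,F')/\vartheta\big).$$
With $H=rD^{c+3}/4$, it follows that
$$\sum_i\min\{\vartheta,Z_i\}\le4\delta\mu(\mathrm{dom}\,F')+\vartheta H$$
except with probability $e^{-H}$. The union bound over the net and over $m,j,r,\vartheta$ is summable in $D$, so Borel–Cantelli applies.

Any $F$ in the class is within $\delta\lambda_m$ of some $F'$ outside a set of measure $\vartheta$, and their domains agree outside that set. The last display therefore gives (5.2) with final term $\vartheta(H+5)$. Rounding a general $\vartheta$ up to a power of two at most doubles this term. $\square$

We will apply the lemma to countably many families, so almost every $f_\star$ satisfies all the resulting conclusions. Fix such an $f_\star$ and write $a=2^m$.

#### 5.3.1 Arbitrary Width

Fixing the cells $U_1,\dots,U_L$ splits the domain of a program into at most $k^L$ disjoint *pieces*. On a piece, $y_\ell$ is a polynomial in $x$ of degree at most $D^\ell$. The piece is thus defined by at most $2LD$ polynomial inequalities in $x$ of degree at most $D^L$, and the output is a polynomial with the same degree bound.

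These polynomials have only $d$ variables, whatever the widths. By (GJ), restrictions of programs to single pieces form a class of pseudo-dimension at most $D^c$, with $c=c(d,L)$.

Let $S$ be a piece with $\mu(S)>a^{-d}$. Apply (5.2) with $r=1$ and $\vartheta=\delta\mu(S)/D^{c+3}$, which is admissible for large $D$. The right side equals $5\delta\mu(S)=5\vartheta D^{c+3}$. For each $j$, therefore, at most $5D^{c+3}$ of the $j$-slabs contain measure $\vartheta$ or more of $\mathrm{Hit}_m(F)\cap S$. The other $j$-slabs contain at most $5\delta\mu(S)$ in total. Consequently,
$$\mu(\mathrm{Hit}_m(F)\cap S)\le5d\delta\mu(S)+(5D^{c+3}/a)^d.$$
This also holds trivially when $\mu(S)\le a^{-d}$. Summing over pieces gives
$$\mu(\mathrm{Hit}_m(F))\le5d\delta+k^L(5D^{c+3}/a)^d\le1/D$$
when $k\le a^{d/L}/D^{C_0}$ and $C_0,D$ are large.

#### 5.3.2 Bounded Width

At bounded width a cell has a short description, so we can test many pieces at once.

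Fix a partition $\mathcal P$ of $[L]$. Given a program and, for each $I\in\mathcal P$, a list of at most $r$ values of $U_I$, restrict the program to those $x$ for which every $U_I(x)$ is listed. Let $\mathcal F_{D,r}$ be the class of all such restrictions.

The listed cells, their polynomials, and $v$ involve at most $rD^C$ real parameters. We pad short lists with empty cells. Each choice of one entry per list describes a piece. Hence the subgraph is a fixed Boolean formula in at most $r^L(2LD+1)+3$ polynomial inequalities of degree at most $(D+1)^{L+1}$. By (GJ), the pseudo-dimension is at most $rD^c$ for $r\le2^{D^2}$, with $c=c(d,L,w)$. Thus (5.2) applies for every partition and every sequence of widths.

Let $T=\lceil d/L\rceil$. Define $\kappa$ and $\zeta$ by
$$a^{\kappa/d}=D^{c+L+5},\qquad\zeta=1-(L+1)\kappa.$$
For $C_0=(L+2)d(c+L+5)$, the hypotheses give $\zeta\ge0$ and $ka^\kappa\le a^{T-1+\zeta}$.

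Suppose that $E=\mathrm{Hit}_m(F)$ has measure greater than $1/D$. We will find a restriction of $F$ that violates (5.2).

**Step 1: Removing atypical points.** For $x\in E$ and $I\subseteq[L]$, define $h_x(I)$ and $h_x(I,j)$ by
$$a^{-h_x(I)}=\mu\{x'\in E:U_I(x')=U_I(x)\},$$
$$a^{-h_x(I,j)}=\mu\{x'\in E:U_I(x')=U_I(x),\ x'\text{ is in the }j\text{-slab of }x\}.$$
Note that $h_x(I,j)\ge\max\{1,h_x(I)\}$. Say that $I$ *determines* $j$ at $x$ if $h_x(I,j)\le h_x(I)+\kappa/d$. Remove from $E$ every $x$ such that

1. $h_x(\{\ell\})>T-1+\zeta$ for some $\ell$, or
2. some $I$ determines every element of some $J\subseteq[d]$ with $h_x(I)\le|J|-2\kappa$.

Each table has at most $k$ cells, so the first rule removes measure at most $La^{-\kappa}$.

For the second rule, fix $I$, $J$, and a value of $U_I$ taken on a subset of $E$ of measure $a^{-h}$, where $h\le|J|-2\kappa$. In each direction, at most $a^{\kappa/d}$ slabs contain measure $a^{-h-\kappa/d}$ or more of this subset. Its removed part therefore has measure at most $a^{\kappa-|J|}\le a^{-h-\kappa}$. Summing shows that the second rule removes at most $2^{L+d}a^{-\kappa}$. For large $D$, measure at least $1/(2D)$ remains.

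**Step 2: Grouping the tables.** Fix a remaining $x$ and put $\tau_x(I)=(h_x(I)-\zeta)_+$. As in the Dilworth truncation of a set function, choose a partition $\mathcal P$ of $[L]$ minimizing
$$\sum_{I\in\mathcal P}(\tau_x(I)+\kappa).$$
Splitting a block into singletons cannot lower this sum, and $\tau_x(\{\ell\})\le T-1$. Thus every $I\in\mathcal P$ satisfies
$$\tau_x(I)\le|I|(T-1)+(|I|-1)\kappa,\qquad h_x(I)\le|I|(T-1)+1-2\kappa.\tag{5.3}$$
By the second removal rule, $I$ determines at most $|I|(T-1)$ coordinates. Since $L(T-1)<d$, some coordinate $j$ is determined by no block.

We claim that every subfamily $\mathcal S\subseteq\mathcal P$, with union $S$, satisfies
$$h_x(S,j)\ge\zeta+\kappa/d+\sum_{I\in\mathcal S}\tau_x(I).\tag{5.4}$$
If the sum is zero, this follows from $h_x(S,j)\ge1$. If $\mathcal S$ is a single block with positive $\tau_x$, it holds because that block does not determine $j$. If $\mathcal S$ has at least two blocks, merging them cannot lower the objective. Then $\tau_x(S)\ge\kappa+\sum_{I\in\mathcal S}\tau_x(I)>0$, and (5.4) follows from $h_x(S,j)\ge h_x(S)=\zeta+\tau_x(S)$.

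**Step 3: Sampling.** For $I\in\mathcal P$, let $p_I$ be $a^{-\tau_x(I)}$ rounded up to a power of two. By (5.3), $\sum_I\tau_x(I)\le d$, so each $p_I$ has at most $dD+1$ possible values. Hence there is a set $E'$ of remaining points on which $\mathcal P$, $j$, and all the $p_I$ are constant, with
$$\mu(E')\ge D^{-L-1}/C.$$
Put $p=\prod_Ip_I\ge a^{-d}$.

For each $I\in\mathcal P$, list each value of $U_I$ occurring on $E'$ independently with probability $p_I$. Each such value is taken on measure at least $a^{-\zeta}p_I/2$, so the expected length of the list is at most $2a^\zeta$. Let $F'$ be the resulting restriction of $F$, and let $r$ be one plus the total length of the lists. Then
$$\mathbb Er\le3La^\zeta,\qquad\mathbb E\mu(\mathrm{dom}\,F')\le p.$$
Each $x\in E'$ belongs to $\mathrm{dom}\,F'$ with probability exactly $p$.

Let $Z_i=\mu(E'\cap\mathrm{dom}\,F'\cap R_{ji})$ and fix $x\in E'\cap R_{ji}$. Group the points $x'\in E'\cap R_{ji}$ by the family $\mathcal S$ of blocks on which $U_I(x')=U_I(x)$. By (5.4),
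$$\mathbb E[Z_i\mid x\in\mathrm{dom}\,F']\le\sum_{\mathcal S\subseteq\mathcal P}a^{-h_x(S,j)}\prod_{I\notin\mathcal S}p_I\le2^Lp\,a^{-\zeta-\kappa/d}=:\vartheta/2.$$
So $Z_i\le\vartheta$ with conditional probability at least $1/2$. Integrating over $x\in E'$ gives
$$\mathbb E\sum_i\min\{\vartheta,Z_i\}\ge\mathbb E\sum_iZ_i\mathbf 1_{Z_i\le\vartheta}\ge p\,\mu(E')/2.$$

For large $D$ we have $\vartheta\in[2^{-D^2},1]$ and $r\le1+Lk^L\le2^{D^2}$. Also $E'\cap\mathrm{dom}\,F'\subseteq\mathrm{Hit}_m(F')$. Applying (5.2) to every realization of $F'$ bounds the same expectation by
$$4\delta p+3La^\zeta\vartheta D^{c+3}\le CpD^{-L-2}.$$
For large $D$, this contradicts $\mu(E')\ge D^{-L-1}/C$. $\square$

### 5.4 Proof of Theorem 3.1

Fix $f_\star$ as in Proposition 5.2 and fix $|\theta|\le B$. Put
$$\Lambda=\log(B/\varepsilon)\ge\log4,\qquad k_0=\varepsilon^{-d/\beta}.$$
Call a positive number *moderate* if it lies between $e^{-C\Lambda}$ and $e^{C\Lambda}$.

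A *query* draws $x\sim\mu$ and independent standard Gaussian vectors $\xi_\ell$, and reveals
$$y_0=(1,x),\qquad y_\ell=G_\ell(A_\ell y_{<\ell})+\eta\xi_\ell\quad(1\le\ell\le L).$$
It *passes* if $|y_{\le L}|\le N$ and $|v^Ty_{\le L}-f_\star(x)|\le2\varepsilon$. The parameters $\eta,N$ are chosen next. We will bound from both sides the probability that many queries to the same fields all pass.

**Lemma 5.4 (Accurate Networks Pass).** *There are moderate $\eta\le1$ and $N\ge\sqrt{1+d}$, and an event $\mathcal G$ for the fields with $\mathbb P(\mathcal G^c)\le3Le^{-k_0}$, such that the following holds. Given any fields in $\mathcal G$ with $f\in E_\varepsilon$, a query passes with probability at least $13/16$.*

*Proof.* Write $\|\cdot\|_*$ for the $L^2$ norm over $(x,\xi)$, and set $e_\ell=\|y_{\le\ell}-z_{\le\ell}\|_*$, so that $e_0=0$. Given the earlier fields,
$$G_\ell(A_\ell y_{<\ell})\qquad\text{and}\qquad G_\ell(A_\ell y_{<\ell})-G_\ell(A_\ell z_{<\ell})$$
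are centered Gaussian elements of this $L^2$ space. Since $1-K_\nu(u,u')\le B|u-u'|^\alpha$, their expected squared norms are at most $B$ and $2B^3e_{\ell-1}^\alpha$.

By Lemma 5.1(a), outside an event of probability $3Le^{-k_0}$, every layer satisfies
$$\|y_\ell\|_*\le3\sqrt{k_0B},\qquad e_\ell\le e_{\ell-1}+\sqrt{8k_0B^3}\,e_{\ell-1}^{\alpha/2}+\eta\sqrt B.$$
Induction gives $e_L\le(5\sqrt{k_0B^3})^L\eta^{(\alpha/2)^L}$. Choose a moderate $\eta$ that makes this at most $\varepsilon/(4B)$, and take $N=4\sqrt{1+d+9Lk_0B}$.

By Markov's inequality, each of the events $|y_{\le L}|>N$ and $|v^Ty_{\le L}-f(x)|>\varepsilon$ has probability at most $1/16$. So does $|f(x)-f_\star(x)|>\varepsilon$ when $f\in E_\varepsilon$. $\square$

Next, consider one layer $G$ observed at fixed sites $u^1,\dots,u^{k'}$, where $1\le k'\le k_0$, with independent $\mathcal N(0,\eta^2I)$ noise. Suppose the sites have norm at most $BN$ and the observations have norm at most $N$. Let $P(u,\cdot)$ be the conditional law of a new observation $G(u)+\eta\xi$.

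**Lemma 5.5 (A Conditioned Layer Is a Table).** *There are a set $\mathcal R$ with $|\mathcal R|\le C\Lambda$ and random $(k',C\Lambda^3)$-tables $(T_\rho)_{\rho\in\mathcal R}$ with the following property. For each $|u|\le BN$ there is a deterministic $\rho(u)\in\mathcal R$ such that the law of $T_{\rho(u)}(u)$ is within $1/(8L)$ of $P(u,\cdot)$ in total variation. An undefined output counts as a separate value.*

*Proof.* Put $b=1/(24L)$. Choose a moderate $\omega\le1/2$ such that
$$B\,(2\omega^2+4k_0\omega^2/\eta^2)(1+k_0N^2/\eta^2)\le b^2\eta^2.\tag{5.5}$$
Let $r=\sqrt{8\log(1/\omega)}$ and $\rho_0=(\omega/B)^{1/\alpha}$. Let $\mathcal R$ consist of $\rho_0,2\rho_0,4\rho_0,\dots$, up to the first value above $2BN$. Define $\rho(u)$ as the least $\rho\in\mathcal R$ such that some site is within distance $\rho$ of $u$.

*Construction.* Fix $\rho\in\mathcal R$. Split each mixing measure at $s=r/\rho$ to write $G=G^{\rm lo}+G^{\rm hi}$ with independent summands. Let $h$ be the diagonal matrix of standard deviations of $G^{\rm hi}(u)$, which does not depend on $u$. Set
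$$q=\lceil\log_2(k_0/b)\rceil,\qquad W=q/b,\qquad p=\lceil8e^2W^2r^2\rceil\le C\Lambda^3.$$
Partition space according to the value of the hash
$$u\mapsto\big(\lfloor\langle g_i,u\rangle/(W\rho)+t_i\rfloor\big)_{i\le q},$$
where the $g_i$ are standard Gaussian and the $t_i$ are uniform on $[0,1]$, all independent. Keep the parts that contain a site as cells, and choose one site in each as its center.

Independently of the hash, draw $G^{\rm lo}$ from its conditional law given the observations, and draw standard Gaussian vectors $\xi,\xi'$. Assign to each cell the polynomial
$$\mathcal TG^{\rm lo}+h\xi'+\eta\xi,$$
where $\mathcal T$ denotes Taylor expansion of degree $p-1$ at the center. This defines $T_\rho$. For the rest of the proof, fix $u$ with $\rho(u)=\rho$.

*The hash.* It separates $u$ from its nearest site with probability at most $q/W=b$. A site farther than $2W\rho$ from $u$ agrees with it in one hash coordinate with probability at most $\mathbb P(|\mathcal N(0,1)|<1/2)<1/2$. Some such site shares the whole hash with probability at most $k_02^{-q}\le b$. With probability at least $1-2b$, therefore, $u$ lies in a cell whose center $u^\circ$ is within $2W\rho$. Fix such a hash.

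We now work with one coordinate of $G$, under the prior.

*Low frequencies.* The $p$-th derivative of $t\mapsto G^{\rm lo}(u^\circ+t(u-u^\circ))$ has variance at most $(2Wr)^{2p}(2p-1)!!$. Taylor's formula and $(2p-1)!!\le2^pp!$ give
$$\mathbb E\big(G^{\rm lo}(u)-\mathcal TG^{\rm lo}(u)\big)^2\le(8W^2r^2)^p/p!\le e^{-p}\le\omega^2.$$

*High frequencies.* The covariance of $G^{\rm hi}(u)$ with each $G^{\rm hi}(u^t)$ is at most $\omega$. Indeed, if $\rho>\rho_0$, all sites are farther than $\rho/2$, and the covariance is at most $e^{-r^2/8}=\omega$. If $\rho=\rho_0$, it is at most $\nu(s>r/\rho_0)\le B\rho_0^\alpha=\omega$.

Let $Y$ be the vector of observations. Regress $G^{\rm hi}(u)$ on $Y-(G^{\rm lo}(u^t))_t$, which is independent of $G^{\rm lo}$ and has covariance at least $\eta^2I$. The fitted part has variance $\Delta\le k_0\omega^2/\eta^2$. The residual can be written as $\sqrt{h^2-\Delta}\,\xi'$, with $\xi'$ standard Gaussian and independent of $(G^{\rm lo},Y)$. Hence
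$$\mathbb E\big(G^{\rm hi}(u)-h\xi'\big)^2=\Delta+\big(h-\sqrt{h^2-\Delta}\big)^2\le2\Delta.$$

*Conditioning.* Carry out this coupling independently for all coordinates. Each coordinate of
$$V=G(u)-\mathcal TG^{\rm lo}(u)-h\xi'$$
has prior second moment at most $2\omega^2+4k_0\omega^2/\eta^2$. Lemma 5.1(b) and (5.5) show that, given the observations, $\mathbb E|V|^2\le b^2\eta^2$. After conditioning, $\xi'$ is still standard Gaussian and independent of $G^{\rm lo}$. By Lemma 5.1(c), the table's output is therefore within $b$ of $P(u,\cdot)$ in total variation. Including failure of the hash, the total error is at most $3b=1/(8L)$. $\square$

**Choice of parameters.** Take $D=\lceil\Lambda^{C_1}\rceil$. Choose $C_1$ so large that Proposition 5.2 applies, the tables of Lemma 5.5 are $(k',D)$-tables, and
$$D\ge8|\mathcal R|^L,\qquad D\ge\beta^{-1}\log_2(1/\varepsilon).$$
Let $m$ be the largest positive integer with $D^{-L-2}\lambda_m\ge2\varepsilon$, and set $k=\lfloor2^{md_{\rm eff}}/D^{C_0}\rfloor$.

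If $m$ does not exist, or $2^m<D^{C_0}$, or $k=0$, then $1/\varepsilon\le\Lambda^C$ and the theorem is trivial after enlarging $C$. Otherwise $m\le D$ and
$$\varepsilon^{-d_{\rm eff}/\beta}\Lambda^{-C}\le k\le k_0.$$

**One more query.** Make $k$ queries, independently given the fields. Condition on everything revealed by the first $k'$ of them, where $1\le k'<k$, and suppose they all passed. The likelihood of this history is proportional to
$$\prod_{\ell=1}^L\prod_{t=1}^{k'}\exp\left(-\frac{|y^t_\ell-G_\ell(A_\ell y^t_{<\ell})|^2}{2\eta^2}\right).$$
It factors over layers. The fields are therefore conditionally independent, and each has the GP regression law considered in Lemma 5.5. Thus the next query draws $y_\ell$ from the predictive law $P_\ell(A_\ell y_{<\ell},\cdot)$, one layer at a time. We may stop it and declare failure as soon as $|y_{\le\ell}|>N$.

Draw the tables of Lemma 5.5 independently for each layer and independently of $x$. Replace the $\ell$-th transition by $T_{\ell,\rho(u)}(u)$, with $u=A_\ell y_{<\ell}$, and count an undefined output as failure. Coupling one layer at a time shows that the probability of passing changes by at most $1/8$.

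Precomposing a table with $A_\ell$ gives another table. So, once the tables are fixed, the modified query at any $x$ follows one of $|\mathcal R|^L$ fixed $(k,D)$-programs. It can pass only if $x\notin\Omega_m$ or $x\in\mathrm{Hit}_m(F)$ for one of these programs. By Proposition 5.2, the original query passes with conditional probability at most
$$\frac18+\frac18+\frac{|\mathcal R|^L}{D}\le\frac12.$$

**Conclusion.** Combining this with Lemma 5.4 gives
$$(13/16)^k\big(\Pi_\theta(E_\varepsilon)-3Le^{-k_0}\big)\le\mathbb P(\text{all }k\text{ queries pass})\le2^{1-k}.$$
Hence $\Pi_\theta(E_\varepsilon)\le2(8/13)^k+3Le^{-k}\le(3L+2)e^{-k/3}$, which proves the theorem. $\square$

### 5.5 Proof of Theorem 3.2

Put $t=\log(BH)\ge\log4$ and $\varepsilon=H^{-\beta/d_{\rm eff}}t^{-C_1}$. Then $\log(B/\varepsilon)\le(1+\beta/d_{\rm eff}+C_1)t$. Since $\log4>1$, a large enough $C_1$ ensures both $\varepsilon\le1/2$ and, by Theorem 3.1,
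$$\log\frac1{\Pi_\theta(E_\varepsilon)}\ge2Ht.$$
By (5.1), $Q(E_\varepsilon)\le1/t$. The first claim follows because $E_\varepsilon$ contains the ball of radius $\varepsilon/4$.

For the second claim, every $f$ satisfies
$$\log p_{f,\hat\sigma}(Y\mid X)-\log p_{0,1}(Y\mid X)\le n\log B_n+|Y|^2/2.$$
The ELBO condition bounds $\mathrm{KL}(\hat Q\|\Pi_{\hat\theta})$ by the right side. With probability tending to one, $|Y|^2\le n(d^2+2)$. Now apply the first claim with $H=n(\log B_n+d^2+1)=n^{1+o(1)}$. $\square$

### 5.6 Proof of Theorem 3.3

Let $\mathcal E=\{\sum_i(Y_i-f_\star(X_i))^2\le n\}$. The median of a chi-squared variable is below its mean, so $P^n_{f_\star}(\mathcal E)\ge1/2$.

Fix $f\notin E_\varepsilon$ and put $\Delta=f-f_\star$, so that $\mu(|\Delta|>\varepsilon)>1/16$. For $t\in(0,1]$, Chernoff's bound gives
$$P_f^n(\mathcal E)\le\left[\frac{e^{t/2}}{\sqrt{1+t}}\int e^{-t\Delta^2/(2+2t)}d\mu\right]^n\le\exp\left(\frac{nt^2}4-\frac{nt\varepsilon^2}{128}\right).$$
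Taking $t=\varepsilon^2/64$ yields
$$M_n(\mathcal E)\le\Pi(E_\varepsilon)+\exp(-2^{-14}n\varepsilon^4).$$
Set $\varepsilon=\frac12n^{-\beta/(4\beta+d_{\rm eff})}$, and apply Theorem 3.1 and then (5.1). $\square$

### 5.7 Proof of Theorem 3.4

**Part (a).** Decreasing $\chi$ enlarges the ball, so assume $\chi<1/2$. Let
$$\Phi(\varepsilon)=-\log\Pi(\|f-f_\star\|_2\le\varepsilon).$$
If $\Phi$ is infinite at some $\varepsilon>0$, the claim is immediate, so assume it is finite. Theorem 3.1 and (3.1), with $B$ a large power of $1/\varepsilon$, give
$$\Phi(\varepsilon)\ge\varepsilon^{-d_{\rm eff}/\beta+o(1)}\qquad(\varepsilon\to0).\tag{5.6}$$

Put $\varepsilon_j=2^{-j}$ and $n_j=\lceil\varepsilon_{j+1}^{-1/\chi}\rceil$, and define $t_j\ge0$ by
$$\Phi(\varepsilon_{j+1})-\Phi(\varepsilon_j)=2t_jn_j\varepsilon_j^2.$$
We have $n_j\varepsilon_j^2\asymp\varepsilon_j^{-(1/\chi-2)}$ and $0<1/\chi-2<d_{\rm eff}/\beta$. If the $t_j$ were bounded, summing the increments would contradict (5.6). Hence $t_j\to\infty$ along a subsequence.

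Let $Z=\int(dP_f^{n_j}/dP_{f_\star}^{n_j})\,d\Pi(f)$. Let $\Pi_j$ be the prior conditioned on the $\varepsilon_j$-ball, and write $\Delta=f-f_\star$. By Jensen's inequality,
$$\log Z+\Phi(\varepsilon_j)\ge\sum_{i\le n_j}\int\Big[(Y_i-f_\star(X_i))\Delta(X_i)-\tfrac12\Delta(X_i)^2\Big]d\Pi_j(f).$$
The right side has expected absolute value at most $\sqrt{n_j}\,\varepsilon_j+n_j\varepsilon_j^2/2$, which is at most $2n_j\varepsilon_j^2$ for large $j$. Thus
$$\log Z\ge-\Phi(\varepsilon_j)-t_jn_j\varepsilon_j^2$$
except with probability $2/t_j$. The likelihood ratio has mean one, so
$$\mathbb E_{f_\star}\Pi\big(\|f-f_\star\|_2\le\varepsilon_{j+1}\mid\mathcal D_{n_j}\big)\le2/t_j+e^{-t_jn_j\varepsilon_j^2}.$$
This tends to zero along the subsequence, and $n_j^{-\chi}\le\varepsilon_{j+1}$.

**Part (b).** Let $T=\lceil d/L\rceil$ and cover $[d]$ by sets $S_1,\dots,S_L$ of size $T$. Let $f$ be the clipped version of
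$$\sum_{\ell=1}^LW_\ell,\qquad W_\ell(x)=G_\ell(a_\ell x_{S_\ell}),$$
where the $G_\ell$ are scalar squared exponential fields and the $T$-th powers of the $a_\ell$ are independent standard exponential variables. This prior has the form (2.1) and satisfies (3.1). Any $f_0\in\mathcal A_\beta$ can be written as $\sum_\ell f_\ell(x_{S_\ell})$ with $f_\ell\in C^\beta([0,1]^T)$.

By [VZ09, Theorem 3.1], there are sets $\mathcal B_{\ell,n}$ and sequences $\epsilon_n\le\bar\epsilon_n$, each a constant multiple of $n^{-\beta/(2\beta+T)}$ times a power of $\log n$, such that for large $n$,
$$\mathbb P(\|W_\ell-f_\ell\|_\infty\le\epsilon_n)\ge e^{-n\epsilon_n^2},\qquad\mathbb P(W_\ell\notin\mathcal B_{\ell,n})\le e^{-4n\epsilon_n^2}.$$
Moreover, $\mathcal B_{\ell,n}$ has sup-norm entropy at most $n\bar\epsilon_n^2$ at radius $\bar\epsilon_n$.

Clipping is a sup-norm contraction that fixes $f_0$. Hence $\Pi(\|f-f_0\|_\infty\le L\epsilon_n)\ge e^{-Ln\epsilon_n^2}$. On this ball, the log-likelihood ratio of one observation has mean and variance $O(\epsilon_n^2)$.

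For a large fixed integer $M$, consider the clipped sum of the sets $\mathcal B_{\ell,Mn}$. Its complement has prior mass at most $e^{-C'n\epsilon_n^2}$, where $C'$ can be made arbitrarily large by increasing $M$. Its Hellinger entropy at radius $O(\bar\epsilon_n)$ is $O(n\bar\epsilon_n^2)$.

These are the prior mass, remaining mass, and entropy conditions of [GV17, Theorem 8.9], which gives Hellinger contraction at rate $\bar\epsilon_n$. For uniformly bounded regression functions, Hellinger distance is equivalent to $\|\cdot\|_2$. $\square$
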